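# On the Stable Recovery of Joint Distributions from Approximately Consistent Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A masked model provides a conditional distribution for each of $d$ variables given any subset of the others. Majid et al. (2025) proved that these conditionals come from one joint distribution exactly when they are *swap consistent*. We prove the approximate form of this theorem, with optimal dependence on $d$ and no dependence on the alphabet. First, suppose the swap identities fail by $\varepsilon$ in total variation, on average over contexts generated by the model. Then one joint distribution reproduces the conditionals with average KL error at most $\log(1+(d-1)\varepsilon)$. We find the exact limiting form of the best such bound. We also determine the best bound on the total variation error, up to universal constants, for all $d\ge3$ and all $\varepsilon$. Second, suppose every swap identity holds within a factor $e^{\varepsilon}$. Then the best uniform bound on the log-ratio error is $(1/4+o(1))d^2\varepsilon$. The same joint distribution, the mixture over decoding orders, achieves all these bounds.

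## 1 INTRODUCTION

Masked language models and masked diffusion models learn to predict a variable from an arbitrary subset of the others. Such a model can generate $d$ variables in any order, and each order defines its own joint distribution. In trained models these distributions disagree (Yao, 2026; Deng and Thrun, 2026).

Majid et al. (2025) characterized when there is no disagreement. The conditionals come from a joint distribution if and only if, in every context, the two ways of generating any pair of variables coincide. This criterion consists of exponentially many exact equalities, and it gives no approximation guarantee when they fail. We therefore ask: if the swap identities hold approximately, or only on average, how far are the conditionals from those of a joint distribution?

We answer this in two settings. In the first, we know only the average total variation defect $\varepsilon$ of a swap. Two typical orders are about $d^2/4$ swaps apart, so adding up defects gives a vanishing error only for $\varepsilon=o(d^{-2})$. We show that the correct threshold is $\varepsilon=o(d^{-1})$. Between the two thresholds, different orders can produce almost mutually singular joint distributions, yet one joint distribution matches the conditionals on average. Theorem 3.1 gives an asymptotically exact bound in KL divergence. Theorem 3.2 gives the optimal bound in total variation, which has four regimes.

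In the second setting, every swap identity holds up to a multiplicative error, and every conditional must be approximated. Theorem 4.1 shows that a quadratic loss is then unavoidable, and identifies its leading constant.

**Related Work.** The closest results are Theorems 4.4 and 4.6 of Majid et al. (2025), which are the zero-defect case of Theorem 3.1, and the work of Kim (2026). Kim also proves an exact characterization, and writes the log-ratio between two orders as a sum of swap log-ratios. In our notation, this identity immediately gives $\Delta_\infty\le d(d-1)\varepsilon_\infty$. We know of no earlier guarantee for average defects above $d^{-2}$, and of no earlier matching lower bounds.

Near compatibility of explicit tables is studied by Arnold et al. (2002) and Kuo et al. (2017). Wu et al. (2026) bound the excess risk of fitting a joint distribution to a conditional oracle. Our subject is the irreducible error in such a fit. Emerson (2026) proves hardness of exact compatibility for succinctly encoded conditionals. Averaging over orders goes back to Uria et al. (2014), and the mutual information between order and output is used to measure disagreement in *Sample the Order, Not the Token* (2026).

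Several of our tools are known. We tensorize entropy over independent arrival times; see Wang (2026) for a more general factorization of this kind. We use Neyman's (2012) entropy bound on martingale variation and the log-Sobolev inequality of Chen and Sheu (2003). Two of our lower bounds amplify the cross-product obstruction of Arnold and Press (1989).

## 2 PRELIMINARIES

Let $\mathcal X$ be a finite alphabet and $d\ge2$. A *family* $\mathcal F$ specifies a distribution $f_{i|S}(\cdot\mid x_S)$ on $\mathcal X$ for every $i\in[d]$, $S\subseteq[d]\setminus\{i\}$ and *context* $x_S\in\mathcal X^S$. Zero probabilities are allowed unless we call $\mathcal F$ positive. Logarithms are natural, $\mathrm{TV}(p,q)=\frac12\sum|p-q|$, and $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$.

For an order $\sigma$ of $[d]$, write $\sigma(<k)=\{\sigma(1),\dots,\sigma(k-1)\}$ and define
$$g_\sigma(x)=\prod_{k=1}^d f_{\sigma(k)|\sigma(<k)}\big(x_{\sigma(k)}\mid x_{\sigma(<k)}\big),\qquad \bar g=\frac1{d!}\sum_\sigma g_\sigma .$$
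Let $f_{ij|S}=f_{i|S}\,f_{j|S\cup\{i\}}$ be the law of $(x_i,x_j)$ when $i$ is generated first, and $f_{ji|S}$ the law of the same pair when $j$ is generated first. *Swap consistency* means that these laws always agree.

Throughout, $\sigma$ is uniformly random and $X\sim g_\sigma$.

**Definition 2.1** (Swap defects). *Draw $k$ uniformly from $[d-1]$, and put $S=\sigma(<k)$, $i=\sigma(k)$, $j=\sigma(k+1)$. Set*
$$\varepsilon_{\rm TV}=\mathbb E\,\mathrm{TV}\big(f_{ij|S}(\cdot\mid X_S),\,f_{ji|S}(\cdot\mid X_S)\big).$$
*Define $\varepsilon_{\rm H}$ in the same way with $\mathrm{Hel}^2$. For positive $\mathcal F$, let $\varepsilon_\infty=\max|\log(f_{ij|S}/f_{ji|S})|$, the maximum being over all indices and values.*

Call a joint distribution $q$ *admissible* if it gives positive probability to every context that the model can generate. The relevant conditionals of $q$ are then defined. In particular, $\bar g$ is admissible.

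**Definition 2.2** (Distance to consistency). *Draw $k$ uniformly from $[d]$, and put $S=\sigma(<k)$, $i=\sigma(k)$. For admissible $q$, set*
$$\Delta_{\rm KL}(\mathcal F,q)=\mathbb E\,\mathrm{KL}\big(f_{i|S}(\cdot\mid X_S)\,\|\,q_{i|S}(\cdot\mid X_S)\big).$$
*Define $\Delta_{\rm TV}(\mathcal F,q)$ in the same way with $\mathrm{TV}$. For positive $\mathcal F$, let $\Delta_\infty(\mathcal F,q)=\max|\log(f_{i|S}/q_{i|S})|$. In each case, $\Delta(\mathcal F)$ denotes the infimum over admissible $q$.*

## 3 AVERAGE-CASE SWAP CONSISTENCY

The results of this section are proved in Appendix A. Let $\psi$ be the piecewise linear function on $[0,\infty)$ that interpolates $\log(1+s)$ at the integers. It is increasing and concave, and $\psi(s)=s\log2$ for $s\le1$.

**Theorem 3.1** (Stability of swap consistency).

*(a) Every family satisfies*
$$\Delta_{\rm KL}(\mathcal F)=\Delta_{\rm KL}(\mathcal F,\bar g)\le\psi\big((d-1)\varepsilon_{\rm TV}\big)\le\log\big(1+(d-1)\varepsilon_{\rm TV}\big).$$

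*(b) The function $\psi$ cannot be lowered at any point. For every $s\ge0$ and all large $d$, some family on $2\lfloor s\rfloor+3$ symbols has $(d-1)\varepsilon_{\rm TV}=s$ and $\Delta_{\rm KL}(\mathcal F)\ge\psi(s)-O_s(\log d/d)$.*

If $\varepsilon_{\rm TV}=0$, part (a) says that $\bar g$ has exactly the given conditionals wherever its conditionals are defined. This is the sufficiency direction of the theorems of Majid et al. (2025).

The proof avoids comparing two arbitrary orders. The total KL error equals the information that the sample carries about its order. This information is at most a sum of $d$ terms, each of which involves moving a single variable through $d-1$ swaps.

Pinsker's inequality turns Theorem 3.1 into a bound of order $\sqrt{d\varepsilon}$ in total variation. That bound is optimal only in part of the range. The full answer is
$$\Phi_d(\varepsilon)=\begin{cases}
d^2\varepsilon, & 0<\varepsilon\le e^{1-d}d^{-2},\\[2pt]
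d^{3/2}\varepsilon\sqrt{\log\dfrac{e}{d^2\varepsilon}}, & e^{1-d}d^{-2}\le\varepsilon\le d^{-2},\\[6pt]
\sqrt{d\varepsilon}, & d^{-2}\le\varepsilon\le d^{-1},\\[2pt]
1, & d^{-1}\le\varepsilon\le1 .
\end{cases}$$

**Theorem 3.2** (Optimal stability in total variation). *There is a universal constant $c>0$ such that, for all $d\ge3$ and $0<\varepsilon\le1$:*

*(a) every family with $\varepsilon_{\rm TV}\le\varepsilon$ satisfies $\Delta_{\rm TV}(\mathcal F,\bar g)\le\sqrt2\,\Phi_d(\varepsilon)$;*

*(b) some positive family on a binary alphabet has $\varepsilon_{\rm TV}\le\varepsilon$ and $\Delta_{\rm TV}(\mathcal F)\ge c\,\Phi_d(\varepsilon)$.*

The lower bound holds against every admissible joint distribution. It places an inconsistency in a single pair of variables, which a random swap rarely selects. Many other variables are noisy observations of that pair, and each of them inherits an error.

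When the defects are small and spread out, the squared Hellinger defect can give a better KL bound.

**Theorem 3.3** (Hellinger defects). *Let $C_d=\dfrac{d-1}{d(1-\cos(\pi/d))}\sim\dfrac{2d^2}{\pi^2}$. Every family satisfies $\Delta_{\rm KL}(\mathcal F,\bar g)\le C_d\,\varepsilon_{\rm H}$. For each $d\ge2$, no constant below $C_d/2$ works, even for positive binary families.*

## 4 WORST-CASE SWAP CONSISTENCY

A user may supply a context that the model would almost never generate. To cover all contexts, we pass to uniform bounds. The next theorem is proved in Appendix B.

**Theorem 4.1** (Uniform stability). *Let $d\ge2$ and $\varepsilon>0$.*

*(a) Every positive family with $\varepsilon_\infty\le\varepsilon$ satisfies*
$$\Delta_\infty(\mathcal F,\bar g)\le\big(\lfloor(d+1)^2/4\rfloor-1\big)\,\varepsilon .$$

*(b) The supremum of $\Delta_\infty(\mathcal F)$ over positive families on three symbols with $\varepsilon_\infty\le\varepsilon$ is at least $\lfloor d^2/4\rfloor\,\varepsilon$.*

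The optimal constant is therefore $d^2/4+O(d)$, uniformly in $\varepsilon$.

## 5 CONSISTENCY METRICS

Theorem 3.1 gives a certificate that can be computed from samples. Draw $(X,S,i,j)$ as in Definition 2.1 and put
$$Z=\Big(1-\frac{f_{ji|S}}{f_{ij|S}}(X)\Big)_+ .$$
Then $Z\in[0,1]$ and $\mathbb EZ=\varepsilon_{\rm TV}$. One draw takes at most $d+2$ evaluations of conditionals.

**Corollary 5.1.** *Let $\bar Z$ be the mean of $n$ independent draws, and let $0<\beta<1$. With probability at least $1-\beta$,*
$$\Delta_{\rm KL}(\mathcal F)\le\psi\Big(2(d-1)\big(\bar Z+n^{-1}\log(1/\beta)\big)\Big).$$

*Proof.* On $[0,1]$ we have $e^{-z}\le1-z/2$, so $\mathbb E\,e^{n\varepsilon_{\rm TV}/2-n\bar Z}\le1$. By Markov's inequality, $\varepsilon_{\rm TV}\le2\bar Z+2\log(1/\beta)/n$ with probability at least $1-\beta$. Apply Theorem 3.1. ∎

It matters that $X$ is drawn from the model. The metrics $\mathcal E_{\rm SC}$ and $\mathcal E_{\rm AC}$ of Majid et al. (2025) evaluate the swap and order identities at data points. A variant of the classical frustrated triangle (Vorob'ev, 1962) shows that they admit no such guarantee.

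**Proposition 5.2.** *There are a positive inconsistent family and a data distribution $P$ such that every context has positive probability under $P$, and all swap and order identities hold on the support of $P$.*

*Proof.* Let $P$ be uniform on $\{x\in\{\pm1\}^3:x_1x_2x_3=1\}$. Put $f_{i|\emptyset}=\frac12$ and $f_{i|\{j\}}=\frac12(1-\frac12x_ix_j)$. Let $f_{i|\{j,k\}}$ give probability $1/(4-2x_jx_k)$ to $x_i=x_jx_k$. On the support of $P$, every $g_\sigma$ equals $1/16$, so all the identities hold there.

A joint distribution with these conditionals would have $\mathbb E\,x_ix_j=-\frac12$ for all $i\ne j$, and hence $\mathbb E(x_1+x_2+x_3)^2=0$. This is impossible because the sum is odd. ∎

## 6 CONCLUSION

Swap consistency is a stable criterion. An average defect of $o(1/d)$ places the conditionals close on average to those of one joint distribution, and a defect of order $1/d$ need not. Uniform approximation costs a factor asymptotic to $d^2/4$.

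Two small gaps remain: a factor of two in Theorem 3.3 and the linear term in Theorem 4.1. Our optimality statements concern bounds that hold for all alphabets, and we have not determined the best bound for each alphabet size separately.

## A PROOFS FOR AVERAGE-CASE SWAP CONSISTENCY

### A.1 Moving one variable at a time

Let $\sigma^k$ be $\sigma$ with positions $k$ and $k+1$ exchanged. The products $g_\sigma$ and $g_{\sigma^k}$ share all factors outside these positions. Summing out the later variables gives
$$\sum_{k=1}^{d-1}\mathbb E\,\mathrm{TV}(g_\sigma,g_{\sigma^k})=(d-1)\varepsilon_{\rm TV}.\tag{1}$$

Choose $i$ uniformly from $[d]$, and a uniform order $\rho$ of the other variables. Let $G_k$ be the joint distribution of the order that inserts $i$ into $\rho$ at position $k$. For each $k$ this order is uniform, so
$$\mathbb E\sum_{k=1}^{d-1}\mathrm{TV}(G_k,G_{k+1})=(d-1)\varepsilon_{\rm TV}.\tag{2}$$
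Both identities also hold with $\mathrm{Hel}^2$ and $\varepsilon_{\rm H}$. Define
$$\mathcal J=\frac1d\sum_{k=1}^d\mathrm{KL}\Big(G_k\,\Big\|\,\frac1d\sum_{l=1}^d G_l\Big).$$

**Lemma A.1.** *We have*
$$\Delta_{\rm KL}(\mathcal F)=\Delta_{\rm KL}(\mathcal F,\bar g)=\frac{I(\sigma;X)}{d}\le\mathbb E\,\mathcal J,\qquad \mathbb E\,\mathrm{TV}(g_\sigma,\bar g)\le\frac{d(d-1)}2\,\varepsilon_{\rm TV}.$$

*Proof.* The chain rule gives
$$d\,\Delta_{\rm KL}(\mathcal F,q)=\mathbb E\,\mathrm{KL}(g_\sigma\|q)=I(\sigma;X)+\mathrm{KL}(\bar g\|q),$$
which proves the equalities.

Generate $\sigma$ by sorting independent uniform times $u_1,\dots,u_d\in[0,1]$. Let $\rho_i$ be the induced order on $[d]\setminus\{i\}$. By independence of the times,
$$I(\sigma;X)=\sum_iI(u_i;X\mid u_{<i})\le\sum_iI(u_i;X\mid u_{-i}).$$
Since $\rho_i$ is a function of $u_{-i}$,
$$I(u_i;X\mid u_{-i})=H(X\mid u_{-i})-H(X\mid\sigma)\le H(X\mid\rho_i)-H(X\mid\sigma).$$
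Given $\rho_i$, the position of $i$ is uniform. So the right side, averaged over $i$, equals $\mathbb E\,\mathcal J$.

For the last claim, let $\sigma'$ come from independent times $u'$. By convexity, $\mathbb E\,\mathrm{TV}(g_\sigma,\bar g)\le\mathbb E\,\mathrm{TV}(g_\sigma,g_{\sigma'})$. Change $u$ into $u'$ one coordinate at a time. At step $i$, condition on the other current times, and let $v_k$ be the $k$th smallest of them. Variable $i$ crosses between positions $k$ and $k+1$ with probability $2v_k(1-v_k)\le\frac12$. Now apply the triangle inequality, sum over $i$, and use (2). ∎

### A.2 Proof of Theorem 3.1

**(a)** Fix $i$ and $\rho$. By chaining maximal couplings, construct $Y=(Y_1,\dots,Y_d)$ with $Y_k\sim G_k$ and $\Pr(Y_k\ne Y_{k+1})=\mathrm{TV}(G_k,G_{k+1})$. Let $N$ count the indices $k$ with $Y_k\ne Y_{k+1}$, and let $K$ be uniform on $[d]$ and independent of $Y$.

The sequence $Y$ has at most $1+N$ distinct entries. Hence
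$$\mathcal J=I(K;Y_K)\le I(K;Y_K\mid Y)\le H(Y_K\mid Y)\le\mathbb E\log(1+N)=\mathbb E\,\psi(N).$$
Average over $i$ and $\rho$. By (2), the overall mean of $N$ is $(d-1)\varepsilon_{\rm TV}$. Jensen's inequality and Lemma A.1 finish the proof.

**(b)** Write $s=m-1+\lambda$ with $m\ge1$ an integer and $0\le\lambda<1$. Let $d\ge m+1$, and use the $2m+1$ symbols $(r,\ell)$ with $r\in\{m,m+1\}$ and $0\le\ell<r$.

In the empty context, output $(r,0)$, where $r=m+1$ with probability $\lambda$. In a nonempty context, read $r$ from the revealed variable of least index, and output $(r,\lfloor r|S|/d\rfloor)$.

Given $r$, the second component changes exactly $r-1$ times along the order. By (1), $(d-1)\varepsilon_{\rm TV}=\mathbb E(r-1)=s$.

The value $r$ is independent of $\sigma$ and is determined by $X$. Given $r$, the sample is a function of $\sigma$, and it encodes a uniform ordered partition of $[d]$ into $r$ classes of prescribed sizes $d/r+O(1)$. By Stirling's formula,
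$$I(\sigma;X)=H(X\mid r)=d\,\mathbb E\log r-O_s(\log d)=d\,\psi(s)-O_s(\log d).$$
Apply Lemma A.1. ∎

### A.3 Proof of Theorem 3.2(a)

**Lemma A.2.** *Let $g\ll q$ be distributions on $\mathcal X^d$, with $\delta=\mathrm{TV}(g,q)$ and $\kappa=\mathrm{KL}(g\|q)$. Put*
$$V=\sum_{k=1}^d\mathbb E_g\,\mathrm{TV}\big(g(x_k\mid X_{<k}),\,q(x_k\mid X_{<k})\big).$$
*Then*
$$V\le\min\Big\{2d\delta,\ \sqrt{d\kappa/2},\ \sqrt{2d\,\delta\,\big(\delta\log(e/\delta)+\kappa\big)}\Big\}.$$

*Proof.* We may assume $\delta>0$. Define the seminorm
$$\|h\|_*=\frac12\sum_{k=1}^d\mathbb E_q\big|\mathbb E_q[h\mid X_{\le k}]-\mathbb E_q[h\mid X_{<k}]\big|,$$
which vanishes on constants. With $L=g/q$ we have $V=\|L\|_*=\|L-1\|_*$. Conditional expectation contracts $L^1(q)$, and $\mathbb E_q|L-1|=2\delta$. This gives the first bound.

For any probability density $h$ with respect to $q$, apply Pinsker's inequality to each conditional of $hq$. The Cauchy–Schwarz inequality and the chain rule then give Neyman's bound
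$$\|h\|_*\le\sqrt{\tfrac d2\,\mathbb E_q[h\log h]}.\tag{3}$$
Taking $h=L$ proves the second bound.

For the third, write $L-1=\delta(h_+-h_-)$, where $h_\pm=(L-1)_\pm/\delta$ are probability densities. Since $h_-\le1/\delta$, we have $\mathbb E_q[h_-\log h_-]\le\log(1/\delta)$. For $v=(L-1)_+$, we have pointwise
$$v\log v\le(L\log L-L+1)+v .$$
Thus $\mathbb E_q[v\log v]\le\kappa+\delta$, and so $\mathbb E_q[h_+\log h_+]\le\log(e/\delta)+\kappa/\delta$. Apply (3) to both terms of $V\le\delta(\|h_+\|_*+\|h_-\|_*)$. ∎

Put $t=d^2\varepsilon$, so that
$$\Phi_d(\varepsilon)=\begin{cases}t\min\{1,\sqrt{\log(e/t)/d}\},&t\le1,\\ \min\{1,\sqrt{t/d}\},&t\ge1.\end{cases}\tag{4}$$
Apply Lemma A.2 to $g_\sigma$ and $\bar g$, with the coordinates listed in the order $\sigma$. Then $\mathbb EV=d\,\Delta_{\rm TV}(\mathcal F,\bar g)$. Lemma A.1 and Theorem 3.1 give $\mathbb E\delta\le t/2$ and $\mathbb E\kappa\le t$. The first two bounds of the lemma yield
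$$\Delta_{\rm TV}(\mathcal F,\bar g)\le\min\{1,\ t,\ \sqrt{t/(2d)}\}.$$

Now let $t\le1$. The function $v\log(e/v)$ is concave and increasing on $[0,1]$, so $\mathbb E[\delta\log(e/\delta)]\le t\log(e/t)$. The third bound and the Cauchy–Schwarz inequality give
$$\mathbb EV\le\sqrt{2d\cdot\tfrac t2\cdot2t\log(e/t)}=t\sqrt{2d\log(e/t)}.$$
Comparing with (4) proves the claim. ∎

### A.4 Proof of Theorem 3.2(b)

**Step 1: The construction.** Fix $n\ge1$ and $0<\delta\le\frac14$, and put
$$\gamma=\tfrac12\min\big\{1,\sqrt{\log(1/\delta)/n}\big\}.$$
A *block* consists of variables $a,b,y_1,\dots,y_n\in\{\pm1\}$. Write $z=\mathbf 1\{a\ne b\}$. We define two positive distributions $P$ and $Q$ on a block. Under both, $b$ is uniform, and given $(a,b)$ the $y_l$ are independent with mean $\gamma z$. They differ in that
$$P(z=1\mid b)=\delta,\qquad Q(z=1\mid b)=\delta_b:=\delta(1+b/2).$$
The law of $(z,y)$ is the same under $P$ and $Q$, and $\mathrm{TV}(P,Q)=\delta/2$. Under $P$, the variable $a$ is uniform and independent of $(z,y)$.

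Define the conditionals on a block as follows. Use those of $Q$ when $a$ is unrevealed and $b$ is either revealed or being predicted. Otherwise use those of $P$. The two distributions make the same predictions for each $y_l$ when both or neither of $a,b$ are revealed. Hence an order generates $P$ if $a$ precedes $b$, and $Q$ otherwise.

Let $\mathcal F$ consist of $m$ independent blocks, where $m(n+2)\le d$. The remaining variables are independent fair signs. An adjacent swap changes $g_\sigma$ only when it exchanges the variables $a,b$ of one block. By (1),
$$\varepsilon_{\rm TV}=\frac{m}{\binom d2}\cdot\frac\delta2=\frac{m\delta}{d(d-1)}.\tag{5}$$

**Step 2: An obstruction at each observation.** Fix an admissible $q$, a block, one of its variables $y_j$, and a context $w$ that reveals none of $a,b,y_j$. Let $\Lambda=\prod(1+\gamma y_l)$, the product being over the variables $y_l$ of this block that $w$ reveals. When conditioning $P$ or $Q$ on $w$, we ignore variables outside the block.

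The probabilities $p=P(z=1\mid w)$ and $p_b=Q(z=1\mid b,w)$ have odds
$$o=\frac{\delta\Lambda}{1-\delta},\qquad o_b=\frac{\delta_b\Lambda}{1-\delta_b}.$$
Therefore
$$\frac{o_{1}\,o_{-1}}{o^2}=\frac34\cdot\frac{(1-\delta)^2}{(1-\delta)^2-\delta^2/4}\le\frac{27}{35}.\tag{6}$$
Also $o_b\ge\frac38o$, which implies $p_b\ge\frac38p$, and
$$Q(b\mid w)=\frac12\cdot\frac{1-\delta_b+\delta_b\Lambda}{1-\delta+\delta\Lambda}\ge\frac14 .$$

Let $\gamma\beta_{ab}$, $\gamma\beta_{a*}$ and $\gamma\beta_{*b}$ be the means of $y_j$ under $q$ given $(w,a,b)$, $(w,a)$ and $(w,b)$, respectively. The corresponding means under $\mathcal F$ are $\gamma z$, $\gamma p$ and $\gamma p_b$. Set
$$\mathrm{err}(w)=\mathbb E_P\big[|\beta_{ab}-z|\,\big|\,w\big]+\mathbb E_P\big[|\beta_{a*}-p|\,\big|\,w\big]+\mathbb E_Q\big[|\beta_{*b}-p_b|\,\big|\,w\big].$$
We claim that, for a universal constant $\eta>0$,
$$\mathrm{err}(w)\ge\eta\,p\qquad\text{whenever }\delta\Lambda\le1.\tag{7}$$

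Suppose that $\delta\Lambda\le1$ and $\mathrm{err}(w)<\eta p$. All three odds are at most $3$, so $p,p_b\le\frac34$. The probability $P(a,b\mid w)$ is $(1-p)/2\ge\frac18$ when $a=b$, and $p/2$ otherwise. Consequently, for all $a$ and $b$,
$$|\beta_{aa}|\le8\eta p,\quad|\beta_{a,-a}-1|\le2\eta,\quad|\beta_{a*}-p|\le2\eta p,\quad|\beta_{*b}-p_b|\le4\eta p .$$
For small $\eta$, the tower property under $q$ gives
$$q(z=1\mid a,w)=\frac{\beta_{a*}-\beta_{aa}}{\beta_{a,-a}-\beta_{aa}}=p\,(1+O(\eta)),$$
$$q(z=1\mid b,w)=\frac{\beta_{*b}-\beta_{bb}}{\beta_{-b,b}-\beta_{bb}}=p_b\,(1+O(\eta)),$$
with universal implied constants. Since $p,p_b\le\frac34$, the corresponding odds are $o\cdot(1+O(\eta))$ and $o_b\cdot(1+O(\eta))$.

The product of the first odds over $a$ and the product of the second odds over $b$ both equal
$$\frac{q(1,-1\mid w)\,q(-1,1\mid w)}{q(1,1\mid w)\,q(-1,-1\mid w)} .$$
Thus $o_1o_{-1}/o^2=1+O(\eta)$. This contradicts (6) when $\eta$ is a sufficiently small constant, and (7) follows.

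**Step 3: Averaging.** Generate $\sigma$ from uniform times. With probability $\frac13$, the time $u$ of $y_j$ lies in $[\frac13,\frac23]$. On this event, condition on all times except $u_a$ and $u_b$. Let $w$ consist of the values of the predecessors of $y_j$ other than $a,b$.

Each of the disjoint events
$$u_a<u_b<u,\qquad u_a<u<u_b,\qquad u_b<u<u_a$$
has conditional probability at least $\frac1{18}$. On them the block has law $P$, $P$ and $Q$, respectively, and the law of $w$ is the same in all three cases. The total variation distance between two laws on $\{\pm1\}$ is half the distance between their means. So the conditional expected error at $y_j$ is at least $\frac\gamma{36}\mathbb E\,\mathrm{err}(w)$.

By the choice of $\gamma$, we have $\mathbb E_P[\Lambda\mid z=1]\le(1+\gamma^2)^n\le\delta^{-1/4}$. Hence (7) and Markov's inequality give
$$\mathbb E\,\mathrm{err}(w)\ge\eta\,P(z=1,\ \delta\Lambda\le1)\ge\eta\,\delta\,(1-\delta^{3/4})\ge\eta\delta/2 .$$
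There are $mn$ observation variables and $q$ was arbitrary, so
$$\Delta_{\rm TV}(\mathcal F)\ge\frac{\eta}{216}\cdot\frac{mn}d\,\delta\gamma.\tag{8}$$

**Step 4: The parameters.** Put $t=d^2\varepsilon$.

If $t\le1$, take $m=1$, $n=d-2$ and $\delta=t/4$. Then $mn\ge d/3$ and $\gamma\ge\frac12\min\{1,\sqrt{\log(e/t)/d}\}$.

If $t>1$, take $m=\lfloor\min\{t,d/3\}\rfloor$, $n=\lfloor d/m\rfloor-2$ and $\delta=\frac14$. Then $mn\ge d/6$, $m\ge\min\{t,d\}/6$ and $\gamma\ge\frac12\sqrt{m/d}$.

In both cases, (5) gives $\varepsilon_{\rm TV}\le\varepsilon$, and (8) together with (4) gives $\Delta_{\rm TV}(\mathcal F)\ge c\,\Phi_d(\varepsilon)$. ∎

This construction also justifies the remark on singularity in Section 1. Take $\delta=\frac14$ and $m\to\infty$ with $m=o(d)$. Then $\varepsilon_{\rm TV}=o(1/d)$. Two random orders give different laws to the pair $(a,b)$ in about $m/2$ independent blocks, so the total variation distance between their joint distributions tends to $1$ in probability.

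### A.5 Proof of Theorem 3.3

Write $\mathrm{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$ under the uniform measure. Chen and Sheu (2003) proved that, for even $n\ge4$ and $v:\mathbb Z_n\to\mathbb R$,
$$\mathrm{Ent}(v^2)\le\frac1{n(1-\cos(2\pi/n))}\sum_{k\in\mathbb Z_n}(v_k-v_{k+1})^2 .$$
Apply this with $n=2d$ to the sequence $(v_1,\dots,v_d,v_d,\dots,v_1)$, where $v_k=\sqrt{G_k(x)}$. Summing over $x$ gives
$$\mathcal J\le\frac1{d(1-\cos(\pi/d))}\sum_{k=1}^{d-1}\mathrm{Hel}^2(G_k,G_{k+1}).$$
Lemma A.1 and the Hellinger form of (2) prove the upper bound.

For the lower bound, put $v_k=\cos(\pi(k-\frac12)/d)$. This eigenvector of the path Laplacian satisfies
$$\sum_kv_k=0,\qquad\sum_{k<d}(v_k-v_{k+1})^2=2(1-\cos(\pi/d))\,\|v\|_2^2 .$$
On $\{\pm1\}$, let $f_{i|S}(x_i\mid x_S)=\frac12(1+\theta v_{|S|+1}x_i)$, and let $\theta\to0$ with $d$ fixed. Then
$$g_\sigma(x)=2^{-d}\Big(1+\theta\sum_kv_kx_{\sigma(k)}+O(\theta^2)\Big),\qquad \bar g(x)=2^{-d}(1+O(\theta^2)).$$
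Expanding the divergences gives
$$d\,\Delta_{\rm KL}(\mathcal F)=\tfrac{\theta^2}2\|v\|_2^2+O(\theta^3),\qquad(d-1)\varepsilon_{\rm H}=\tfrac{\theta^2}2\sum_{k<d}(v_k-v_{k+1})^2+O(\theta^3).$$
Hence $\Delta_{\rm KL}(\mathcal F)/\varepsilon_{\rm H}\to C_d/2$. ∎

## B PROOFS FOR WORST-CASE SWAP CONSISTENCY

### B.1 Proof of Theorem 4.1(a)

Fix $i$ and $S$, and put $T=[d]\setminus(S\cup\{i\})$. The number of pairs whose members lie in different parts of $S,\{i\},T$ is
$$N=(|S|+1)(|T|+1)-1\le\lfloor(d+1)^2/4\rfloor-1 .$$
For an order $\tau$, let $\tau^*$ list $S$, then $i$, then $T$, keeping the relative orders that $\tau$ induces on $S$ and on $T$. Let $J$ count the pairs ordered differently by $\tau$ and $\tau^*$. The two orders are joined by $J$ adjacent swaps. Telescoping, as in Kim (2026), gives
$$e^{-\varepsilon J}g_{\tau^*}\le g_\tau\le e^{\varepsilon J}g_{\tau^*}.$$

A uniform $\tau$ is specified by $\tau^*$ together with an independent uniform word that records which part occupies each position. The number $J$ depends only on this word, and reversing the word replaces $J$ by $N-J$. So if $\lambda=\mathbb Ee^{-\varepsilon J}$, then $\mathbb Ee^{\varepsilon J}=\lambda e^{\varepsilon N}$. With $g^*=\mathbb E\,g_{\tau^*}$, averaging gives
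$$\lambda\,g^*\le\bar g\le\lambda\,e^{\varepsilon N}g^*.$$

The same inequalities hold for the marginals on $S$ and on $S\cup\{i\}$. Moreover, $g^*(x_{S\cup\{i\}})=g^*(x_S)f_{i|S}(x_i\mid x_S)$, because this holds for every $g_{\tau^*}$. Dividing the marginals gives $e^{-\varepsilon N}\le\bar g_{i|S}/f_{i|S}\le e^{\varepsilon N}$. ∎

### B.2 Proof of Theorem 4.1(b)

We start from a nearly deterministic joint distribution and perturb only its rare transitions, so that renormalization has a negligible effect.

**Step 1: The base distribution.** Let $\mathcal X=\{-1,0,1\}$, and partition $[d]$ into blocks $A,B$ with $|A||B|=\lfloor d^2/4\rfloor$. A block is *full* in $x$ if $x$ is constant and nonzero on it. Both blocks are full exactly at the four *corners* $z^{\alpha\beta}$, which equal $\alpha$ on $A$ and $\beta$ on $B$, for $\alpha,\beta\in\{\pm1\}$.

Let $|x|$ count the nonzero entries of $x$. Define $\mathrm{cost}(x)=|x|$ if no block is full, and $\mathrm{cost}(x)=2d+|x|$ if exactly one is. Give the corners four distinct costs in $(d,2d)$. Let $p_\eta(x)\propto\eta^{\mathrm{cost}(x)}$, where $\eta\downarrow0$.

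For a context $x_S$, let $\hat x$ be its completion by zeros. Every context has a unique cheapest completion:

1. If $\hat x$ has no full block, it is $\hat x$, since any other completion $x'$ has $\mathrm{cost}(x')\ge|x'|>|\hat x|$.
2. If $\hat x$ has a full block and no corner completes $x_S$, every completion has exactly one full block. The cheapest is again $\hat x$.
3. Otherwise, it is the cheapest corner that completes $x_S$.

Call the step that reveals $x_i=v$ *likely* if $v$ agrees with the cheapest completion. The conditional probability of each likely step under $p_\eta$ tends to $1$.

**Step 2: The perturbation.** Let $\Sigma_A(x)$ and $\Sigma_B(x)$ be the sums of the entries of $x$ in the two blocks. Suppose $x$ has a full block and some corner agrees with all its nonzero entries. Let $z(x)$ be the cheapest such corner, and put
$$W(x)=\Sigma_A(x)\big(\Sigma_B(z(x))-\Sigma_B(x)\big).$$
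Put $W(x)=0$ for all other $x$. To a step that changes the zero completion from $\hat x$ to $\hat x'$, assign
$$\omega=\Sigma_A(\hat x)\big(\Sigma_B(\hat x')-\Sigma_B(\hat x)\big)+W(\hat x')-W(\hat x).$$

We check that $\omega=0$ on every likely step. If $v=0$, then $\hat x'=\hat x$. If $v\ne0$, we are in case 3, and $z(\hat x')=z(\hat x)$. For $i\in B$, the change in $W$ cancels the first term. For $i\in A$, the full block of $\hat x$ must be $B$, so all three terms vanish.

Fix $0<\theta<\varepsilon$, and define a positive family $\mathcal F^\eta$ by
$$f^\eta_{i|S}(v\mid x_S)\propto p_\eta(x_i=v\mid x_S)\,e^{\theta\omega}.$$
Since $\omega$ vanishes on likely steps, every normalizing constant tends to $1$. Thus, uniformly over the finitely many steps,
$$\log f^\eta_{i|S}(v\mid x_S)=\log p_\eta(x_i=v\mid x_S)+\theta\omega+o(1).\tag{9}$$

In a swap log-ratio, the contributions of $p_\eta$ and of $W$ cancel. What remains is $\pm\theta x_ix_j+o(1)$ if $i$ and $j$ lie in different blocks, and $o(1)$ otherwise. Hence $\varepsilon_\infty\le\varepsilon$ for all small $\eta$.

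**Step 3: No joint distribution is close.** Let $\sigma$ list $A$ before $B$, and let $\tau$ list $B$ before $A$. By (9), $\log(g_\sigma/g_\tau)(z^{\alpha\beta})=\theta\alpha\beta|A||B|+o(1)$. Therefore
$$\sum_{\alpha,\beta}\alpha\beta\log\frac{g_\sigma(z^{\alpha\beta})}{g_\tau(z^{\alpha\beta})}=4\theta|A||B|+o(1).\tag{10}$$

Let $M$ be any number larger than the supremum in the theorem. For each small $\eta$, choose $q_\eta$ with $\Delta_\infty(\mathcal F^\eta,q_\eta)\le M$. The conditional probability of an unlikely step under $q_\eta$ is at most $e^M$ times its probability under $\mathcal F^\eta$, and so tends to $0$. On likely steps both probabilities therefore tend to $1$, and their log-ratio is $o(1)$.

Expand
$$\sum_{\alpha,\beta}\alpha\beta\log\frac{g_\sigma(z^{\alpha\beta})}{q_\eta(z^{\alpha\beta})}$$
into steps along $\sigma$. The steps in $A$ do not depend on $\beta$, so they cancel. For each $\alpha$, every step in $B$ is likely except the first step toward the more expensive of $z^{\alpha,1}$ and $z^{\alpha,-1}$. Only two unlikely steps remain, so the sum has absolute value at most $2M+o(1)$.

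The same bound holds for $\tau$, with the roles of the blocks exchanged. Subtracting the two sums and using (10) gives $4\theta|A||B|\le4M$. Letting $\theta\uparrow\varepsilon$ shows that $M\ge\lfloor d^2/4\rfloor\,\varepsilon$. ∎
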